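\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[4]
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\fCD}{\widehat{f}_{\mathrm{CD}}}
\newcommand{\fDS}{\widehat{f}_{\mathrm{DS}}}
\newcommand{\fGPA}{\widehat{f}_{\mathrm{GPA}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf A Short Proof of the Bias and Variance Expansions in Doubly Smoothed Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bias and variance expansions for the \emph{doubly smoothed} (DS) density estimator of \citet{Zeng}. The random denominator of the estimator is never expanded. Leaving out one location reduces the leading terms to dominated convergence, and a reflection removes the first-order bias. The original statement lacks a condition on the number of locations per smoothing window, and it is false without one. We prove it for exactly those sample sizes and bandwidths for which it holds over the whole kernel class. For positive log-concave kernels, including the Gaussian, it suffices that the number of locations per window diverges. The same lemma shows that the grid point approximation (GPA) is equivalent to the DS estimator in mean square.
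\end{abstract}

\noindent{\it Keywords:} Grid Point Approximation; Kernel Density Estimation; Leave-One-Out; Nadaraya--Watson Estimator; Random Design.

\section{Introduction}

Densities that vary smoothly over space occur naturally in image analysis. A fixed camera, for instance, supplies $N$ observations at each of $M$ pixels, and adjacent pixels have similar distributions. For such data, \citet{Zeng} proposed the doubly smoothed (DS) estimator, which averages the classical density (CD) estimates of nearby pixels. Their main result, Theorem~1, gives its bias and variance, which are of orders $h^2$ and $(NMh^3)^{-1}$ for a bandwidth $h$. Their Theorem~2 extends the two formulas to a faster grid point approximation (GPA).

The difficulty in these results is that the averaging weights have a random denominator. The usual treatment expands the reciprocal of this denominator about its mean and bounds the resulting mixed moments and remainders. We avoid the expansion. After one location is singled out, the denominator appears only through a bounded factor that tends to one. Both formulas then follow from one lemma on the weights, Taylor's formula for the density, and the law of total variance.

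One correction is unavoidable. The original conditions allow $M=N$ and $h=N^{-2/3}$, for which a typical window contains no location and the variance formula is false. We show that the theorem holds for all admissible kernels and densities if and only if $Mh^2/\log(1/h)\to\infty$. This condition is automatic at the optimal bandwidth. For the Gaussian kernel, $Mh^2\to\infty$ suffices. It suffices for every kernel if the moments are conditioned on an event whose probability tends to one.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:est} states the lemma and the two theorems. Section~\ref{sec:ex} gives counterexamples to the unqualified statements, and Section~\ref{sec:con} concludes. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Literature Review}\label{sec:lit}

Two lines of work are relevant here, one based on expanding a ratio and the other on the exchangeability of its terms.

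The DS estimator is a Nadaraya--Watson average whose responses are density estimates. For $N=1$ it is the kernel conditional density estimator of \citet{Rosenblatt}; see also \citet{Hyndman}. Moments of such ratios were studied through expansions by \citet{Collomb} and \citet{Doukhan}. The main lemma of the latter paper controls the second moment of a ratio through a moment of order greater than two of its denominator. Under Condition (C1) below, no such moment need be finite. The proofs of \citet{Zeng} are in supplementary materials that were not available to us. Our comparison of methods is therefore with the expansion approach, and we use no result of their paper.

Separating one observation from the denominator is a standard device for risk bounds in nonparametric regression \citep{Gyorfi}. The closest argument that we know is that of \citet{Gjorgjevski}, who obtains an exact mean and variance bounds for Bernoulli weights. That work also centers at the ratio of expectations and splits according to whether the denominator reaches half its mean. We use both devices. In importance sampling, the expected normalized weight gives the density of a resampled point \citep{Skare}, and moment bounds are given by \citet{Agapiou} and \citet{Deligiannidis}. Our lower tail estimate is that of \citet{Maurer}, whose short proof we repeat. Our contribution is to combine these ideas with dominated convergence and reflection, so as to obtain the exact constants, and to determine when the expansions are valid.

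\section{Density Estimation}\label{sec:est}

We define the estimators in Section~\ref{sec:DS} and introduce notation for their weights in Section~\ref{sec:w}. Section~\ref{sec:th} contains the main theorem, and Section~\ref{sec:GPA} treats the GPA estimator. Throughout, $|\cdot|$ is the maximum norm and $I(\cdot)$ is an indicator. The positive constants $c$ and $C$ may change between occurrences, and inequalities are asserted for all sufficiently large sample sizes.

\subsection{The CD and DS Estimators}\label{sec:DS}

Let $s_1,\dots,s_M$ be independent and uniform on $\mathbb{D}=[0,1]^2$. Given these locations, the observations $X_i(s_m)$, with $1\le i\le N$ and $1\le m\le M$, are independent, and $X_i(s_m)$ has density $f(\cdot,s_m)$ on $\mathbb{V}=[0,1]$. Extend $f$ by zero outside $\mathbb{V}\times\mathbb{D}$, and fix an interior point $(x,s)$. For a kernel $K$ and $u\in\mathbb{R}^d$, put $\KK(u)=\prod_{l=1}^dK(u_{(l)})$. The estimators are
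\[
\fCD(x,s_m)=\frac1{Nh}\sum_{i=1}^NK\Big\{\frac{X_i(s_m)-x}{h}\Big\},
\qquad
\fDS(x,s)=\sum_{m=1}^M\omega_m\fCD(x,s_m),
\]
where the weights $\omega_m$ are proportional to $\KK\{(s_m-s)/h\}$ and sum to one. If all these kernel values vanish, a convention is needed, and we use equal weights.

We write $\mu_2=\int t^2K(t)\D t$ and $\nu_0=\int K^2(t)\D t$. The first two derivatives of $f$ in $x$ are $\dot f_x$ and $\ddot f_x$, and its gradient and Hessian in $s$ are $\dot f_s$ and $\ddot f_s$.

\subsection{The Random Weights}\label{sec:w}

The DS and GPA estimators use weights of the same form, in dimensions two and one respectively. Let $d\in\{1,2\}$, let $z$ be a fixed interior point of $[0,1]^d$, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]^d$. For a bandwidth $b$, define
\[
u_j=\frac{\xi_j-z}{b},\qquad S=\sum_{j=1}^n\KK(u_j),\qquad \omega_j=\frac{\KK(u_j)}{S},\qquad \lambda=nb^d,\qquad A=\{S\ge\lambda/2\},
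\]
with $\omega_j=1/n$ when $S=0$. Each $u_j$ has constant density $b^d$ on $\Omega=([0,1]^d-z)/b$, and $\lambda$ measures the number of points per window.

\subsection{Theoretical Properties}\label{sec:th}

We work under the three conditions of \citet{Zeng}.
\begin{itemize}
\item[(C1)] (\textit{Kernel Function}) $K$ is an even probability density, and $\int(1+|t|^3)K^k(t)\D t<\infty$ for $k=1,2$.
\item[(C2)] (\textit{Density Function}) $f$ is bounded and is three times continuously differentiable in the interior of $\mathbb{V}\times\mathbb{D}$.
\item[(C3)] (\textit{Bandwidth and Sample Size}) As $N\to\infty$, we have $h\to0$, $Nh\to\infty$, and $M\sim C_MN^\alpha$ with fixed $C_M,\alpha>0$.
\end{itemize}
Condition (C1) permits kernels that are unbounded, discontinuous, or of unbounded support. The boundedness of $f$ is not spelled out in the original version of (C2). It follows if the smoothness assumed there is understood on the closed cube. Example~\ref{ex:4} shows that interior smoothness alone is insufficient.

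All the information needed about the weights is contained in the following lemma.

\begin{lemma}\label{lem}
Assume (C1), $b\to0$, and $\lambda\to\infty$. Then $P(A)\to1$. Suppose further that (i) $\lambda/\log(1/b)\to\infty$, or (ii) $K$ is positive and log-concave, or (iii) all moments are taken conditionally on $A$. Then the following hold.
\begin{itemize}
\item[(a)] For $k=1,2$ and each fixed measurable $\phi$ with $|\phi(u)|\le C(1+|u|^3)$,
\[
\lambda^{k-1}E\sum_j\omega_j^k\phi(u_j)\to\int\phi(u)\KK^k(u)\D u.
\]
\item[(b)] $E\sum_j\omega_ju_j=O(b^2)$.
\item[(c)] $\var\{\sum_j\omega_j\psi(u_j)\}\le C/\lambda$, uniformly over measurable $\psi$ with $|\psi(u)|\le1+|u|$ on $\Omega$.
\end{itemize}
\end{lemma}

For the DS estimator we take $(d,n,b,z)=(2,M,h,s)$, so that $\lambda=Mh^2$. This leads to the main theorem, which is proved together with Lemma~\ref{lem} in Appendix~\ref{app:A}.

\begin{theorem}\label{thm:1}
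Assume (C1)--(C3), $Nh^3\to0$, and $Mh^2\to\infty$. Suppose that (i) $Mh^2/\log(1/h)\to\infty$, or (ii) $K$ is positive and log-concave, or (iii) all moments are taken conditionally on $A$. Then
\begin{align}
E\big\{\fDS(x,s)\big\}&=f(x,s)+\frac{\mu_2h^2}{2}\Big[\ddot f_x(x,s)+\tr\big\{\ddot f_s(x,s)\big\}\Big]+o(h^2),\label{eq:mean}\\
\var\big\{\fDS(x,s)\big\}&=\frac{\nu_0^3f(x,s)+o(1)}{NMh^3}.\label{eq:var}
\end{align}
\end{theorem}

These are the formulas of \citet[Theorem~1]{Zeng}. Case (i) alone recovers their theorem for every sequence $(M,h)$ for which it holds over the class (C1)--(C2), by Example~\ref{ex:2}. Under their hypotheses, this case applies automatically when $\alpha>2$, and also at the optimal bandwidth $h\asymp(NM)^{-1/7}$. Cases (ii) and (iii) allow $Mh^2$ to diverge arbitrarily slowly.

\subsection{Grid Point Approximation}\label{sec:GPA}

Let $x_1^*,\dots,x_{G^*}^*$ be independent and uniform on $\mathbb{V}$, and independent of the locations and observations. The GPA estimator is
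\[
\fGPA(x,s)=\sum_{g=1}^{G^*}\omega_g^*\fDS(x_g^*,s),
\]
where $\omega_g^*$ are the weights of Section~\ref{sec:w} for these points, with $(d,n,b,z)=(1,G^*,h^*,x)$. Let $A^*$ be the corresponding event $A$. The next result is proved in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:2}
Assume (C1)--(C3) with $\alpha>4/3$ and $h=C_hN^{-(1+\alpha)/7}$, where $C_h>0$. Let $h^*/h\to0$, $G^*h^*\to\infty$, and $h^*/G^*=o(h^4)$. Suppose that (i) $G^*h^*/\log(1/h^*)\to\infty$, or (ii) $K$ is positive and log-concave, or (iii) all moments are taken conditionally on $A^*$. Then
\begin{equation}\label{eq:equiv}
E\big\{\fGPA(x,s)-\fDS(x,s)\big\}^2=o(h^4),
\end{equation}
and \eqref{eq:mean}--\eqref{eq:var} hold with $\fGPA$ in place of $\fDS$.
\end{theorem}

In cases (ii) and (iii), the rate conditions are exactly those of \citet[Theorem~2]{Zeng}. In particular, their theorem holds as stated for the Gaussian kernel that they use. Example~\ref{ex:3} shows that a qualification is needed for general kernels.

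\section{Counterexamples}\label{sec:ex}

The four examples below explain the hypotheses that we have added or made explicit.

\begin{example}[Too few locations]\label{ex:1}
Let $f=1$ on $\mathbb{V}\times\mathbb{D}$, and let $K$ be any kernel satisfying (C1). The CD estimates are then independent and identically distributed, independent of the weights, and of variance at most $\nu_0/(Nh)$. Since $\sum_m\omega_m=1$ and $\sum_m\omega_m^2\le1$,
\[
NMh^3\var\{\fDS(x,s)\}\le\nu_0Mh^2.
\]
Thus \eqref{eq:var} fails whenever $Mh^2\to0$. This happens for $M=N$ and $h=N^{-2/3}$, although (C3) and $Nh^3\to0$ hold.
\end{example}

\begin{example}[The logarithm is necessary for the class (C1)]\label{ex:2}
Suppose that $Mh^2\le B\log(1/h)$ along a subsequence. Take $x=3/4$, $s=(1/2,1/2)^\top$, and $f(y,v)=1+(y-1/2)(v_{(1)}-1/2)^2$. Let $K$ be uniform on $[-\delta,\delta]$, where $8\delta^2B=1$. Along the subsequence,
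\[
P(S=0)=(1-4\delta^2h^2)^M\ge\exp(-8\delta^2Mh^2)\ge h.
\]
Given the locations, the bias is $\frac14\sum_m\omega_m(s_{m(1)}-1/2)^2\ge0$. Its expectation given $S=0$ tends to $1/48$. Hence the bias is at least $\{1/48+o(1)\}h$, and \eqref{eq:mean} fails. It also fails if the estimator is set to zero when $S=0$, since the bias is then at most $-h+O(h^2)$.
\end{example}

\begin{example}[Too few grid points]\label{ex:3}
\citet{Zeng} suggest $\alpha=3/2$, $h=C_hN^{-5/14}$, $h^*=N^{-5/7}$, and $G^*=N^{5/7}(\log N)/2$, which we round to an integer. Let $K$ be uniform on $[-1/2,1/2]$, $f(y,v)=y+1/2$, and $x=1/4$. The grid window is empty with probability $(1-h^*)^{G^*}\sim N^{-1/2}$. Given this event, the bias of $\fGPA$ tends to $1/4$. Given its complement, the bias is $O(h^*)$. The unconditional bias is therefore asymptotic to $N^{-1/2}/4$, which is not $O(h^2)$.
\end{example}

\begin{example}[An unbounded density]\label{ex:4}
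Let $f(y,v)=1/(2\sqrt y)$, and write $h=h_N$. Let $K$ be a mixture, over $N$, of the densities proportional to $\big||t|-x/h_N\big|^{-1/3}$ on $0<\big||t|-x/h_N\big|<1$. By Minkowski's inequality, (C1) holds if the positive mixing weights decrease fast enough. However, $K^2\{(y-x)/h_N\}f(y,v)$ is at least a positive multiple of $y^{-7/6}$ near $y=0$. Hence $\fDS(x,s)$ has an infinite second moment.
\end{example}

\section{Conclusion}\label{sec:con}

The bias and variance formulas for the DS and GPA estimators follow from three elementary properties of normalized kernel weights. The proof also shows what each rate condition does. The condition $Nh^3\to0$ makes the variance due to the random locations negligible. The condition $Mh^2\to\infty$ stabilizes the denominator, and the logarithm is needed only to discard nearly empty windows. The variance calculation uses independence across pixels, and an extension to spatially dependent observations would be of interest.

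\appendix

\section{Proofs of Lemma~\ref{lem} and Theorem~\ref{thm:1}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem}]
Fix $\rho\in(0,1/4]$ smaller than the distance from $z$ to the boundary. Then $\{|u|\le\rho/b\}\subset\Omega\subset\{|u|\le1/b\}$.

\medskip\noindent\textit{Step 1: (a) implies (b).}
Replacing $u_j$ by $-u_j$ when $|u_j|\le\rho/b$ preserves the joint law, the weights, and the event $A$. Thus $\omega_ju_jI(|u_j|\le\rho/b)$ has mean zero, whether or not we condition on $A$. Consequently
\[
\Big|E\sum_j\omega_ju_j\Big|\le(b/\rho)^2E\sum_j\omega_j|u_j|^3=O(b^2).
\]

\noindent\textit{Step 2: the event $A$.}
In this step and the next, expectations are unconditional unless indicated. The sum $S'=\sum_{j\ge2}\KK(u_j)$ has mean $(n-1)b^d\int_\Omega\KK\sim\lambda$ and variance at most $\nu_0^d\lambda$. Hence $S'/\lambda\to1$ in probability, and $P(A)\to1$. Put $r_k(y)=y^{-k}$ for $y\ge1/2$ and $r_k(y)=0$ otherwise. By exchangeability and the independence of $u_1$ and $S'$,
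\[
\lambda^{k-1}E\Big\{I(A)\sum_j\omega_j^k\phi(u_j)\Big\}
=\int_\Omega\phi(u)\KK^k(u)\,E\,r_k\Big\{\frac{\KK(u)+S'}{\lambda}\Big\}\D u.
\]
The inner expectation is at most $2^k$ and tends to one for each $u$. By (C1) and dominated convergence, the integral tends to $\int\phi\KK^k$.

Next let $\theta=\int_\Omega\psi\KK/\int_\Omega\KK$, which is bounded uniformly in $\psi$. The variables $Z_j=\KK(u_j)\{\psi(u_j)-\theta\}$ are independent with mean zero, and $\sum_j\omega_j\psi(u_j)-\theta=\sum_jZ_j/S$ on $A$. Therefore
\begin{equation}\label{eq:design}
E\Big[I(A)\Big\{\sum_j\omega_j\psi(u_j)-\theta\Big\}^2\Big]
\le\frac{4n}{\lambda^2}EZ_1^2=\frac4\lambda\int_\Omega\KK^2(\psi-\theta)^2\le\frac C\lambda.
\end{equation}
Dividing the last two displays by $P(A)$ proves (a) and (c) in case (iii).

\medskip\noindent\textit{Step 3: the event $A^c$.}
Let $\eta=E\{I(A^c)\sum_j\omega_j(1+|u_j|^3)\}$. Since $\omega_j^2\le\omega_j$, the event $A^c$ contributes at most $C\lambda\eta$ to (a). By Jensen's inequality, it adds at most $C\eta$ to the mean square in \eqref{eq:design}. So it suffices to show that $\lambda\eta\to0$.

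Take $\tau=1/(4\nu_0^d)$. From $ES\ge3\lambda/4$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain
\[
P(A^c)\le e^{\tau\lambda/2}Ee^{-\tau S}\le\exp\big(\tau\lambda/2-\tau ES+\tau^2\nu_0^d\lambda/2\big)\le e^{-\tau\lambda/8}.
\]
In case (i), this gives $\lambda\eta\le2\lambda b^{-3}e^{-\tau\lambda/8}\to0$.

In case (ii), log-concavity shows that $q=K/K(0)$ is nonincreasing on $[0,\infty)$, with $q(t)\le Ce^{-ct}$ and $q(t/4)\ge q(t)^{1/4}$ there. Condition on $u_1=u\in\Omega$. If some other $u_j$ lies in the cube $\{v:|v|\le\rho|u|\}\subset\Omega$, then
\[
\omega_1\le\KK(u)/\KK(u_j)\le q(|u|)/q(|u|/4)^d\le q(|u|)^{1/2}.
\]
The probability that none does is at most $\exp\{-(2\rho|u|)^d\}$, because $(n-1)b^d\ge1$. Thus $E(\omega_1\mid u_1=u)\le Ce^{-c|u|}$, and exchangeability gives $E\sum_j\omega_j(1+|u_j|^3)^2\le C\lambda$. By the Cauchy--Schwarz inequality, $\lambda\eta\le\lambda\{C\lambda P(A^c)\}^{1/2}\to0$.
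\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Here $u_m=(s_m-s)/h$ and $\lambda=Mh^2$. When the arguments of $f$ or its derivatives are omitted, they are $(x,s)$. Given the locations, the estimates $\fCD(x,s_m)$ are independent, with means $a(u_m)$ and variances $v(u_m)/(Nh)$, where
\[
a(u)=\int K(t)f(x+ht,s+hu)\D t,\qquad
v(u)=\int K^2(t)f(x+ht,s+hu)\D t-ha^2(u).
\]
For every increment $y\in\mathbb{R}^3$, the Taylor polynomials of $f$ at $(x,s)$ of degrees zero and two have errors at most $C|y|$ and $C|y|^3$. This follows from smoothness for small $y$ and from boundedness for all other $y$. Taking $y=(ht,hu)$ and using $\int tK(t)\D t=0$, we get, uniformly in $u$,
\begin{gather}
a(u)=f+h\dot f_s^\top u+\frac{h^2}2\big(\mu_2\ddot f_x+u^\top\ddot f_su\big)+O\{h^3(1+|u|^3)\},\label{eq:T2}\\
|a(u)-f|+|v(u)-\nu_0f|\le Ch(1+|u|).\label{eq:T0}
\end{gather}

Insert \eqref{eq:T2} into $E\fDS(x,s)=E\sum_m\omega_ma(u_m)$. The linear term contributes $O(h^3)$ by Lemma~\ref{lem}(b). By Lemma~\ref{lem}(a), the remainder also contributes $O(h^3)$, and
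\[
E\sum_m\omega_mu_m^\top\ddot f_su_m\to\int u^\top\ddot f_su\,\KK(u)\D u=\mu_2\tr(\ddot f_s).
\]
This proves \eqref{eq:mean}.

By the law of total variance, \eqref{eq:T0}, Lemma~\ref{lem}(a) with $k=2$, and Lemma~\ref{lem}(c) with $\psi=(a-f)/(Ch)$,
\[
\var\{\fDS(x,s)\}=\frac1{Nh}E\sum_m\omega_m^2v(u_m)+\var\Big\{\sum_m\omega_ma(u_m)\Big\}
=\frac{\nu_0^3f+o(1)}{Nh\lambda}+O\Big(\frac{h^2}{\lambda}\Big).
\]
Since $Nh\lambda=NMh^3$ and $Nh^3\to0$, this is \eqref{eq:var}.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{app:B}

\begin{proof}
The assumptions give $(NMh^3)^{-1}\asymp h^4$, $Nh^3\to0$, $M^{-1}=o(h^4)$, and $Mh^2\asymp N^{(5\alpha-2)/7}$. Hence case (i) of Lemma~\ref{lem} and of Theorem~\ref{thm:1} applies to the locations. Lemma~\ref{lem} also applies to the grid, which remains independent of all other variables if we condition on $A^*$.

It suffices to prove \eqref{eq:equiv}. Indeed, \eqref{eq:equiv} implies that the means and the standard deviations of the two estimators differ by $o(h^2)$. The standard deviation of $\fDS(x,s)$ is $O(h^2)$, so the variances differ by $o(h^4)$.

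Put $T=\fGPA(x,s)-\fDS(x,s)$, $t_g=(x_g^*-x)/h^*$, and $\varepsilon=h^*/h$. Let $R$ and $V$ be the mean and variance of $T$ given the locations and the grid. Then $ET^2=EV+ER^2$.

\medskip\noindent\textit{Step 1: $EV=o(h^4)$.}
We can write
\[
T=\frac1{Nh}\sum_{m,i}\omega_mJ\Big\{\frac{X_i(s_m)-x}{h}\Big\},\qquad
J(t)=\sum_g\omega_g^*\{K(t-\varepsilon t_g)-K(t)\}.
\]
Since $f$ is bounded, $V\le C(Nh)^{-1}(\sum_m\omega_m^2)\int J^2$. Let $\Delta(y)=\int\{K(t-y)-K(t)\}^2\D t$. This function is bounded, and it tends to zero as $y\to0$ because translation is continuous in $L^2$. For each $\delta>0$ we therefore have $\Delta(y)\le\delta+C_\delta|y|$. By Jensen's inequality and Lemma~\ref{lem}(a),
\[
E\int J^2\le E\sum_g\omega_g^*\Delta(\varepsilon t_g)\le\delta+CC_\delta\varepsilon.
\]
Thus $E\int J^2\to0$. Independence and $E\sum_m\omega_m^2\le C/(Mh^2)$ now give $EV=o\{(NMh^3)^{-1}\}=o(h^4)$.

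\medskip\noindent\textit{Step 2: $ER^2=o(h^4)$.}
We have $R=\sum_g\omega_g^*F(h^*t_g)$, where
\[
F(y)=\sum_m\omega_m\int K(t)\{f(x+ht+y,s_m)-f(x+ht,s_m)\}\D t.
\]
Choose $\rho>0$ with $2\rho$ smaller than the distance from $(x,s)$ to the boundary of $\mathbb{V}\times\mathbb{D}$. If $h|t|\le\rho$ and $h|u_m|\le\rho$, then (C2) shows that the difference in braces equals $y\dot f_x(x+ht,s_m)+O(y^2)$, uniformly over all real $y$. The remaining pairs $(m,t)$ have total weight at most
\[
p=\sum_m\omega_mI(h|u_m|>\rho)+\int_{h|t|>\rho}K(t)\D t.
\]
Hence $|F(y)-\beta y|\le C(y^2+p)$, where $|\beta|\le C$ and both $\beta$ and $p$ depend only on the locations. In particular, $|F(h^*t)|\le C(h^*+p)(1+|t|)$ when $|h^*t|\le1$.

Now fix the locations and apply Lemma~\ref{lem} to the grid. By (a) and (b), the mean of $R$ is at most $C\{(h^*)^2+p\}$ in absolute value. By (c), its variance is at most $C(h^*+p)^2/(G^*h^*)$. Averaging over the locations gives
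\[
ER^2\le C\big\{(h^*)^4+h^*/G^*+Ep^2\big\}.
\]
The first two terms are $o(h^4)$ by assumption. Finally, $I(h|u|>\rho)$ is bounded by both $(h|u|/\rho)^3$ and $h|u|/\rho$. Condition (C1) and Lemma~\ref{lem}(a) therefore give $Ep=O(h^3)$, and Lemma~\ref{lem}(c) gives $\var(p)=O(M^{-1})$. Thus $Ep^2=o(h^4)$, which proves \eqref{eq:equiv}.
\end{proof}

\end{document}
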